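# One Experiment for All Estimand Weights: Design-Based Minimax Bounds for Average and Conditional Spillover Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Many spillover estimands are weighted sums of unit-to-unit effects, and one experiment is often analyzed under many choices of weights. For bounded potential outcomes, we ask how much worst-case mean squared error could be saved by tailoring a non-adaptive design and an estimator to the weights. Let the hypothetical assignment be i.i.d. Bernoulli($p$). Under partial interference, when cluster sizes grow and no cluster dominates, the saving over the Bernoulli($p$) experiment with the Horvitz–Thompson estimator is asymptotically at most the factor $1/\{2p(1-p)\}$, whatever the weights. No design fixed before the weights guarantees a smaller factor over all signed weights, or over all nonnegative weights when $p=1/2$. For the sandwich variance of the regression estimators of Fang and Forastiere (2025), applied to average effects and binary covariate contrasts, the sharp factor is four times larger. On an arbitrary known interference network, a concave program gives the finite-sample minimax risk over all designs up to a factor depending only on $p$. The Bernoulli experiment is optimal up to that factor, which is at most $4\pi$ when $p=1/2$. For other hypothetical assignments, the best factor can be of the order of the cluster size.

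**Keywords:** *Minimax risk; Experimental design; Estimand weights; Partial and network interference.*

## 1 Introduction

Under interference, an experiment can answer many different questions. The analyst may care about how a unit affects its neighbors, how it is affected by them, or which types of units exert the most influence. Fang and Forastiere (2025) place these questions in one framework. Each estimand is a weighted sum of the effects of a *sender's* treatment on a *receiver's* outcome, with the other treatments drawn from a hypothetical assignment. They construct weighted least squares (WLS) estimators that accept any such weights. Their application analyzes one experiment (Cai et al., 2015) with three families of weights and sixteen subgroups of senders.

Their results give upper bounds on estimation error for a given design. They do not say what is lost by using the same design for every estimand. One might expect the loss to be large. Correlating the treatments of a receiver's senders increases the variation in its exposure, and the most useful correlation depends on the weights. Under outcome models, such tailoring is valuable (Baird et al., 2018). In a linear exposure model, Borusyak et al. (2026) report increases in effective sample size of 44–266%. We show that without an outcome model, and for a Bernoulli hypothetical assignment, the worst-case gain is bounded uniformly over weights and networks.

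Two studies of design-based minimax risk are closest to ours. Kandiros et al. (2026) treat contrasts between two exposures per unit under neighborhood interference. Their upper and lower bounds use a conflict graph and need not match on a general network. Karwa and Airoldi (2026) give lower bounds for general linear estimands. They obtain matching rates in several settings, including direct and total effects under partial interference, and the leading constant without interference. Our results differ in three respects: (i) we treat the whole class of weighted unit-to-unit effects; (ii) our bounds match in the leading constant for growing clusters, and up to a constant on every network; and (iii) we determine the cost of fixing the design before the weights.

We borrow several tools. Sampling in proportion to size goes back to Hansen and Hurwitz (1943). The comparison between designs rests on a Khintchine–Kahane inequality, whose sharp symmetric form is due to Szarek (1976) and Latała and Oleszkiewicz (1994). Oleszkiewicz (2003) treats biased variables up to a universal factor, and Ivanisvili and Xie (2026) treat the middle slice of the cube. We prove the version we need by adding a second Markov kernel to the argument of Kwapień et al. (1996). We also use the change of density of Lewis (1978), and Gaussian sign rounding as in Nesterov (1998).

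We make four contributions, all for bounded outcomes and non-adaptive designs.

First, for a Bernoulli($p$) hypothetical assignment under partial interference, with growing clusters of which none dominates, we show that the Bernoulli($p$) design is within $1/\{2p(1-p)\}$ of optimal for all weights at once. No design has a better guarantee over signed weights (Theorems 1 and 2).

Second, in the same regime, we find the sharp factor $2/\{p(1-p)\}$ for the worst-case sandwich variance of the WLS estimators of average effects and binary contrasts (Proposition 1).

Third, we construct a design with the asymptotically best guarantee when the hypothetical assignment is completely randomized. We also show that general hypothetical assignments can force a factor of the order of the cluster size (Theorem 3 and Proposition 2).

Fourth, for Bernoulli hypothetical assignments, we determine the minimax risk on every known interference network, for all weights, up to a constant depending only on $p$ (Theorem 4).

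Sections 2 and 3 give the setup and estimands. Section 4 treats partial interference, Section 5 other hypothetical assignments, and Section 6 general networks. Section 7 concludes. Proofs are in the appendices.

## 2 Setup

There are $K$ clusters. Cluster $k$ has $n_k\ge3$ units, and $\underline n=\min_kn_k$. Potential outcomes are fixed, and the treatment vector $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_K)$ is the only source of randomness.

**Assumption 1 (Partial interference).** The outcome of unit $ik$ is a function $Y_{ik}(z)$ of the treatments $z\in\{0,1\}^{n_k}$ in its own cluster.

**Assumption 2 (Bounded outcomes).** $|Y_{ik}(z)|\le1$ for all $i$, $k$ and $z$.

A *design* $\beta$ is any distribution of $\mathbf Z$, with arbitrary dependence within and across clusters. Its marginal on cluster $k$ is $\beta_k$. An *estimator* is any function of $\mathbf Z$ and the observed outcomes, and it may always use the estimand weights. We impose no uniform lower bound on assignment probabilities, since that would exclude Bernoulli designs in growing clusters.

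Throughout, $p\in(0,1)$ is fixed, $q=1-p$, and
$$\rho(p)=\frac1{2pq}.$$

## 3 Estimands

Let $\mathbb P_\alpha$ be a hypothetical assignment on each cluster. Following Fang and Forastiere (2025), the effect of sender $jk$ on receiver $ik$ is
$$\tau_{ik,jk}(\alpha)=\sum_{z_{-j}}\mathbb P_\alpha(z_{-j})\{Y_{ik}(1,z_{-j})-Y_{ik}(0,z_{-j})\}.$$

**Definition 1 (Weighted spillover effect).** For real weights $S=(S_{ik,jk})$, not all zero,
$$\tau_S=\sum_k\sum_i\sum_{j\ne i}S_{ik,jk}\,\tau_{ik,jk}(\alpha).$$

**Example 1 (Average and conditional effects).** The outward, inward and pairwise effects of Fang and Forastiere have nonnegative weights. So do their conditional versions $\tau(\alpha,x)$, which retain only senders with covariate value $x$.

**Example 2 (Contrasts of conditional effects).** The difference $\tau(\alpha,1)-\tau(\alpha,0)$ has weights of both signs. For a binary covariate, the interaction coefficient in their dyadic and sender regressions estimates such a difference.

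**Definition 2 (Minimax risks).** With the supremum taken under Assumptions 1 and 2,
$$R(\beta,S)=\inf_{\hat\tau}\sup_Y\mathbb E_\beta(\hat\tau-\tau_S)^2,\qquad R^*(S)=\inf_\beta R(\beta,S).$$

Thus $R(\beta,S)/R^*(S)$ is the cost of having run $\beta$ instead of an experiment built for $S$. To analyze it, define
$$a_{jk}(z)=(2z_j-1)\mathbb P_\alpha(z_{-j}),\qquad g_{ik}(z)=\sum_{j\neq i}S_{ik,jk}a_{jk}(z),\qquad G_k(z)=\sum_i|g_{ik}(z)|.$$
Then $\tau_S=\sum_{k,i,z}g_{ik}(z)Y_{ik}(z)$. Put
$$V_k=\sum_zG_k(z),\qquad V^2=\sum_kV_k^2,\qquad \lambda=\frac{\max_kV_k}{V},\qquad \delta^2=\frac{\sum_{k,z}G_k(z)^2}{V^2}.$$
The identity $\sum_za_{jk}(z)z_l=\mathbf 1\{j=l\}$ shows that $V>0$. The condition $\lambda\to0$ says that no cluster dominates. For identical clusters, $\lambda=K^{-1/2}$.

## 4 Minimax bounds under partial interference

### 4.1 The minimax risk for given weights

Suppose $\beta$ is independent across clusters and $\beta_k>0$ wherever $G_k>0$. The Horvitz–Thompson estimator
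$$\hat\tau_\beta=\sum_k\sum_i\frac{g_{ik}(\mathbf Z_k)}{\beta_k(\mathbf Z_k)}\,Y_{ik}(\mathbf Z_k)$$
is unbiased, and its $k$th summand is at most $G_k/\beta_k$ in absolute value. Hence
$$R(\beta,S)\le\sup_Y\operatorname{var}(\hat\tau_\beta)\le U(\beta,S):=\sum_k\sum_{z:\,G_k(z)>0}\frac{G_k(z)^2}{\beta_k(z)}.\tag{1}$$
The tailored design $\beta_k\propto G_k$ gives $U=V^2$. The next result bounds what any other procedure can gain.

**Theorem 1 (Minimax risk).** Under Assumptions 1 and 2, for every $\alpha$ and $S$,
$$\Big(\frac1{1+\pi\lambda}-\delta\Big)_+^2V^2\le R^*(S)\le V^2,\qquad\text{and}\qquad\delta^2\le\frac12.$$

The proof is in Appendix A.1.

### 4.2 One design for all weights

Let $\alpha$ be i.i.d. Bernoulli($p$), and let $\beta^\circ$ be the design with the same distribution. This design does not use $S$.

**Theorem 2 (Sharp cost of not knowing the weights).** Under Assumptions 1 and 2, the following hold.

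(i) For every $S$, $U(\beta^\circ,S)\le\rho(p)V^2$ and $\delta^2\le\rho(p)\max(p,q)^{\underline n}$. Consequently, uniformly over weights as $\lambda\to0$ and $\underline n\to\infty$,
$$R^*(S)=(1+o(1))V^2,\qquad R(\beta^\circ,S)\le\{\rho(p)+o(1)\}R^*(S).$$

(ii) Let all clusters have size $n$, and let $K,n\to\infty$. For every sequence of designs $\beta$ there are weights with $\lambda=K^{-1/2}$ such that
$$R(\beta,S)\ge\{\rho(p)-o(1)\}R^*(S).$$
These weights define a contrast as in Example 2.

(iii) Statement (ii) holds with nonnegative weights if $\rho(p)$ is replaced by $\rho(p)(1+r^2)/2$, where $r=\min(p,q)/\max(p,q)$.

The proof is in Appendix A.3. No relation between $K$ and the cluster sizes is required.

At $p=1/2$, all three factors equal 2. Asymptotically, knowing the weights in advance can halve the minimax risk and can do no more. The application of Fang and Forastiere uses $p=0.22$, for which $\rho(p)\approx2.91$.

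### 4.3 The WLS estimators

For nonnegative weights with total $S_N$, the dyadic, sender and receiver estimators of the average effect all equal the Hájek estimator (Fang and Forastiere, 2025, Theorem 1). Under $\beta^\circ$, its linearization is
$$\sum_{k,i,j}S_{ik,jk}\Big\{\frac{Z_{jk}}p(Y_{ik}-\mu_1)-\frac{1-Z_{jk}}q(Y_{ik}-\mu_0)\Big\},\tag{2}$$
where $\mu_b=S_N^{-1}\sum_{k,i,j}S_{ik,jk}\,\mathbb E(Y_{ik}\mid Z_{jk}=b)$.

For a binary sender covariate, the dyadic and sender regressions are saturated, so their interaction coefficient is a difference of two Hájek estimators. Its linearization is (2) with signed weights, and with $\mu_0,\mu_1$ computed within the sender's covariate group. In either case let $\Sigma(S,Y)$ be the variance of (2). This is the sandwich variance on which their inference is based.

**Proposition 1 (Sharp factor for WLS).** In the setting of Theorem 2(i), for these estimators,
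$$\sup_Y\Sigma(S,Y)\le4\rho(p)V^2=\Big\{\frac2{pq}+o(1)\Big\}R^*(S).$$
The constant $2/(pq)$ is attained in the limit by a binary contrast for every $p$, and by an average effect for $p=1/2$.

The proof is in Appendix A.4. In a balanced experiment, the worst-case sandwich variance can therefore be improved by a factor of 8 and no more. A factor of 4 comes from centering at estimated means instead of the midpoint of the outcome range. The remaining factor of 2 comes from the design.

## 5 Other hypothetical assignments

In this section all clusters have size $n$. Suppose first that $\alpha$ treats a uniformly random set of $m$ units, where $1\le m\le n-1$. The estimand then depends on assignments with $m\pm1$ treated units, which the choice $\beta=\alpha$ never produces.

**Definition 3 (Augmented complete randomization).** Independently in each cluster, add two fictitious units, treat a uniformly random set of $m+1$ of the $n+2$ units, and discard the fictitious ones. Call this design $\beta^\dagger$.

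**Theorem 3 (Completely randomized hypothetical assignment).** Under Assumptions 1 and 2, for every $S$,
$$U(\beta^\dagger,S)\le\Big\{\rho\Big(\frac{m+1}{n+2}\Big)+\frac2n\Big\}V^2.$$
As $K,n\to\infty$ with $m/n\to p$, the following hold.

(i) If $\lambda\to0$, then $R(\beta^\dagger,S)\le\{\rho(p)+o(1)\}R^*(S)$.

(ii) Every sequence of designs has signed weights with $\lambda=K^{-1/2}$ and $R(\beta,S)\ge\{\rho(p)-o(1)\}R^*(S)$.

(iii) If $\beta$ is Bernoulli($1/2$) and $\lambda\to0$, then eventually $R(\beta,S)/R^*(S)\ge c\min(\sqrt n,\lambda^{-2})$, where $c>0$ is an absolute constant.

With $m\approx n/2$, part (iii) is the pairing that Fang and Forastiere use to illustrate their overlap assumption. Although overlap holds, its relative cost diverges.

For some hypothetical assignments, no design has a guarantee that is bounded in $n$.

**Proposition 2 (Arbitrary hypothetical assignment).** Under Assumptions 1 and 2, the following hold.

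(i) For every $\alpha$ there is a design $\beta$ such that $U(\beta,S)\le nV^2$ for all $S$. Hence $R(\beta,S)\le12nR^*(S)$ whenever $\lambda$ is below an absolute constant.

(ii) Suppose $\alpha$ treats nobody, $n$ is fixed and $K\to\infty$. Every sequence of designs has signed weights with $\lambda=K^{-1/2}$ and
$$R(\beta,S)/R^*(S)\ge(\sqrt n-1)^2/2-o(1).$$

Both proofs are in Appendix B.

## 6 Minimax bounds under network interference

We now drop the clusters and index the units by $i=1,\dots,N$.

**Assumption 3 (Known interference sets).** $Y_i(z)$ depends only on $(z_j)_{j\in I_i}$, where $I_1,\dots,I_N$ are known subsets of the units.

The sets are arbitrary and need not be symmetric. Let $\alpha$ and $\beta^\circ$ be i.i.d. Bernoulli($p$). We take $S_{ij}=0$ for $j\notin I_i$, since the corresponding effects vanish, and write $S_i$ for the weight vector of receiver $i$. Define $R^*(S)$ as before, with Assumption 3 replacing Assumption 1. The Horvitz–Thompson estimator, as in Hu et al. (2022), is
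$$\hat\tau^\circ=\sum_{i,j}S_{ij}Y_i\Big(\frac{Z_j}p-\frac{1-Z_j}q\Big).$$

**Definition 4 (Network complexity of the weights).** With $\mu$ ranging over probability distributions on the units,
$$\Lambda=\max_\mu\sum_i\|S_i\|_2\sqrt{\mu(I_i)}.$$
For a maximizer $\mu$, put $\varepsilon=\max_i\mu(I_i)\in(0,1]$.

This is a concave maximization over a simplex.

**Theorem 4 (Minimax risk on every network).** Under Assumptions 2 and 3, for all interference sets and weights,
$$\frac{8b_p^2}{\pi(1+\sqrt\varepsilon)^2}\,\Lambda^2\le R^*(S)\le\sup_Y\mathbb E_{\beta^\circ}(\hat\tau^\circ-\tau_S)^2\le\frac{\Lambda^2}{pq},$$
where $b_{1/2}=1/\sqrt2$ and $b_p=\min(p,q)/\sqrt3$ for $p\ne1/2$. In particular, when $p=1/2$,
$$\sup_Y\mathbb E_{\beta^\circ}(\hat\tau^\circ-\tau_S)^2\le\pi(1+\sqrt\varepsilon)^2R^*(S)\le4\pi R^*(S).$$

The proof is in Appendix C. The bounds hold in finite samples and need no degree condition. The benchmark $R^*(S)$ allows the design to use both the network and the weights, while $\beta^\circ$ uses neither.

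**Example 3 (Regular networks).** Let $I_i$ consist of $i$ and its neighbors in a $d$-regular graph, and put weight $1/N$ on each ordered pair of neighbors. This is the average indirect effect of Hu et al. (2022). By Jensen's inequality the uniform $\mu$ is optimal, so $\Lambda^2=d(d+1)/N$. No design or estimator improves on this order, on any regular graph. Faster rates, such as those of Li and Wager (2022), require additional assumptions.

**Example 4 (Clusters).** Under partial interference, $\Lambda^2=\sum_k(\sum_i\|S_{ik}\|_2)^2$. For the average pairwise effect, which has weights $1/N$, and $K$ clusters of size $n$, this equals $(n-1)/K$.

## 7 Conclusion and discussion

For Bernoulli hypothetical assignments and bounded outcomes, one experiment serves all estimand weights and all known interference networks, up to a factor depending only on $p$. For growing clusters of which none dominates, the best factor over signed weights is exactly $1/\{2p(1-p)\}$. Larger gains in worst-case risk from a non-adaptive design must come from restrictions on the outcomes. These conclusions concern the worst case, and tailoring may help more for particular potential outcomes.

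Some constants remain open. For nonnegative weights and $p\ne1/2$, Theorem 2 determines the best factor only to within $2/(1+r^2)$. On general networks with $p=1/2$ and $\varepsilon\to0$, Theorems 2 and 4 place the best factor for $\hat\tau^\circ$ between 2 and $\pi$. We do not claim that the ratio of the bounds in Theorem 4 has the best dependence on $p$.

## Appendix A. Bounds under partial interference

### A.1 A lower bound for every design

**Lemma 1.** Let $M>0$, and let $h_k$ be functions on $\{0,1\}^{n_k}$ with $0\le h_k\le M$. For any design $\beta$, put
$$A=\sum_{k,z}G_k(z)h_k(z),\qquad H=\sum_k\mathbb E_\beta h_k(\mathbf Z_k)^2.$$
Then
$$\sqrt{R(\beta,S)}\ge\frac A{\sqrt H+\pi M}-\delta V.$$

*Proof.* Fix $u\in(0,1)$ and set $t=\sqrt u/M$. Draw $\theta$ from the density $t^{-1}\cos^2\{\pi\theta/(2t)\}$ on $[-t,t]$, which has Fisher information $\pi^2/t^2$. Given $\theta$, draw independent signs $\eta_k(z)$ with means $\theta h_k(z)$. Set
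$$Y_{ik}(z)=\eta_k(z)\operatorname{sgn}g_{ik}(z).$$
Then $\tau_S=\sum_{k,z}G_k(z)\eta_k(z)$. Given $\theta$, it has mean $A\theta$ and variance at most $\delta^2V^2$.

The data are a function of $\mathbf Z$ and the $K$ signs $\eta_k(\mathbf Z_k)$. Since $\mathbf Z$ is independent of the prior, the Fisher information of these variables about $\theta$ is
$$\sum_k\mathbb E_\beta\frac{h_k(\mathbf Z_k)^2}{1-\theta^2h_k(\mathbf Z_k)^2}\le\frac H{1-u}.$$
The van Trees inequality (Gill and Levit, 1995) applies to a smooth model and a smooth prior vanishing at its endpoints. It bounds the Bayes risk for $\theta$ below by the reciprocal of the sum of the prior information and the average data information. Thus every estimator satisfies
$$\mathbb E(\hat\tau-A\theta)^2\ge\frac{A^2}{H/(1-u)+\pi^2M^2/u}.$$
By the triangle inequality in $L^2$,
$$\|\hat\tau-\tau_S\|_2\ge\|\hat\tau-A\theta\|_2-\delta V.$$
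The maximum risk is at least the Bayes risk, and the infimum of the denominator over $u$ is $(\sqrt H+\pi M)^2$. ∎

*Proof of Theorem 1.* The upper bound is (1) with $\beta_k=G_k/V_k$, taking any $\beta_k$ when $V_k=0$.

For the lower bound, apply Lemma 1 with $h_k\equiv V_k$. For every design this gives $A=H=V^2$ and $M=\lambda V$.

Finally, $\sum_zg_{ik}(z)=0$ implies $|g_{ik}(z)|\le\frac12\sum_{z'}|g_{ik}(z')|$. Hence $G_k(z)\le V_k/2$, and $\delta^2\le1/2$. ∎

### A.2 A moment comparison

**Lemma 2.** Let $v_1,\dots,v_\nu$ be vectors in a normed space, and let $f=\|\sum_jv_j(Z_j-p)\|$.

(a) If the $Z_j$ are i.i.d. Bernoulli($p$), then $\mathbb Ef^2\le\rho(p)(\mathbb Ef)^2$.

(b) If $\nu\ge3$ and $Z$ indicates a uniformly random set of size $\ell=p\nu$, then $\mathbb Ef^2\le\{\rho(p)+2/(\nu-2)\}(\mathbb Ef)^2$.

*Proof.* Replacing $Z$ by $1-Z$ if necessary, assume $p\le1/2$. Put $r=p/q$. We use an orthogonal decomposition $L^2=\bigoplus_{t\ge0}\mathcal H_t$, in which $\mathcal H_0$ contains the constants and $\mathcal H_1$ is spanned by the $Z_j-p$. We also use two operators, $L$ and $T$.

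In case (a), $\mathcal H_t$ is spanned by the products of $t$ distinct factors $Z_j-p$. Let $L=\sum_j(I-E_j)$, where $E_j$ averages over coordinate $j$. Let $T$ be the Markov kernel that, independently across coordinates, changes each 1 to 0 and changes each 0 to 1 with probability $r$. On $\mathcal H_t$, the eigenvalues of $L$ and $T$ are $t$ and $(-r)^t$.

In case (b), let $L=\nu^{-1}\sum_{a<b}(I-P_{ab})$, where $P_{ab}$ swaps two coordinates. Let $T$ replace the set by a uniformly random $\ell$-subset of its complement. These are the scaled Laplacian of the Johnson graph and the random walk on the Kneser graph. They have common eigenspaces $\mathcal H_0,\dots,\mathcal H_\ell$, with respective eigenvalues
$$\frac{t(\nu+1-t)}\nu\qquad\text{and}\qquad(-1)^t\prod_{s=0}^{t-1}\frac{\ell-s}{\nu-\ell-s}$$
(Godsil and Meagher, 2016, Chapter 6).

In both cases $L=1$ and $T=-r$ on $\mathcal H_1$. On $\mathcal H_t$ with $t\ge2$, we have $L\ge1+\gamma$ and $T\le r^2$, where $\gamma=1$ in (a) and $\gamma=(\nu-2)/\nu$ in (b).

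Both $T$ and, for small $\epsilon>0$, $I-\epsilon L$ are Markov kernels. They multiply $\sum_jv_j(Z_j-p)$ by $-r$ and $1-\epsilon$, respectively. Convexity of the norm therefore gives the pointwise bounds
$$Tf\ge rf,\qquad Lf\le f.$$

Let $W_0$, $W_1$ and $W_+$ be the squared norms of the projections of $f$ on $\mathcal H_0$, $\mathcal H_1$ and the remaining spaces. Multiply the pointwise bounds by $f\ge0$ and take expectations. This gives
$$2rW_1+r(1-r)W_+\le(1-r)W_0,\qquad\gamma W_+\le W_0.$$
Therefore
$$\mathbb Ef^2=W_0+W_1+W_+\le\frac{1+r}{2r}W_0+\frac{1+r}2W_+\le\Big\{\frac{(1+r)^2}{2r}+\frac{1+r}2\Big(\frac1\gamma-1\Big)\Big\}W_0.$$
Now use $W_0=(\mathbb Ef)^2$, $(1+r)^2/(2r)=\rho(p)$ and $r\le1$. ∎

### A.3 Proof of Theorem 2

Write $\xi_j(z)=(z_j-p)/(pq)$. Then $a_{jk}(z)=\beta_k^\circ(z)\xi_j(z)$.

*Part (i).* The ratio $G_k/\beta_k^\circ$ is the $\ell_1$ norm of the vector $(\sum_jS_{ik,jk}\xi_j)_i$, and its mean is $V_k$. Lemma 2(a) gives $\sum_zG_k^2/\beta_k^\circ\le\rho(p)V_k^2$. Summing over $k$ bounds $U$. Also,
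$$\delta^2V^2\le U(\beta^\circ,S)\max_{k,z}\beta_k^\circ(z),$$
which gives the bound on $\delta$. Theorem 1 and (1) complete this part.

*Parts (ii) and (iii).* Take $s=-1$ for (ii) and $s=r$ for (iii). For distinct indices $a,b$, choose a receiver outside $\{a,b\}$. In every cluster, give that receiver weight 1 on sender $a$ and weight $s$ on sender $b$. All other weights are zero. When $s=-1$, this is a multiple of a contrast between two sender types.

Put $\psi_{ab}=\xi_a+s\xi_b$. If $s=-1$, then $|\psi_{ab}|=\mathbf 1\{z_a\ne z_b\}/(pq)$, which has mean 2 under $\alpha$. If $s=r$, then $|s\xi_b|\le|\xi_a|$ pointwise, so
$$\mathbb E_\alpha|\psi_{ab}|=\mathbb E_\alpha(\psi_{ab}\operatorname{sgn}\xi_a)=\mathbb E_\alpha|\xi_a|=2.$$
In both cases $V_k=2$, $\lambda=K^{-1/2}$ and $R^*(S)\le4K$. Let
$$v=\mathbb E_\alpha\psi_{ab}^2=\frac{1+s^2}{pq}.$$

Let $\mathcal T=\{z:|\sum_jz_j-pn|\le n^{2/3}\}$. Apply Lemma 1 with $h_k=|\psi_{ab}|\mathbf 1_{\mathcal T}$ and $M=2/(pq)$. Chebyshev's inequality gives $\mathbb P_\alpha(\mathcal T)\to1$, so $A=K\{v-o(1)\}$.

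Now fix $z\in\mathcal T$ and draw $(a,b)$ uniformly among ordered pairs. The distribution of $(z_a,z_b)$ converges, uniformly in $z\in\mathcal T$, to that of two independent Bernoulli($p$) variables. The average of $h_k(z)^2$ over pairs is therefore at most $v+o(1)$, uniformly over all $z$. Whatever the design, some pair has $H\le K\{v+o(1)\}$.

For this pair, Lemma 1 and $\delta\to0$ give $R(\beta,S)\ge K\{v-o(1)\}$. The ratio to $R^*(S)$ is at least $(1+s^2)/(4pq)-o(1)$, as required. ∎

### A.4 Proof of Proposition 1

Up to an additive constant, (2) equals
$$\hat\tau_{\beta^\circ}-\sum_{k,j}c_{jk}\Big(\sum_iS_{ik,jk}\Big)\xi_j(\mathbf Z_k).$$
Here $c_{jk}=q\mu_1+p\mu_0\in[-1,1]$, computed in the group of sender $jk$. The first term has variance at most $U(\beta^\circ,S)$. The second has variance at most
$$\frac1{pq}\sum_{k,j}\Big(\sum_iS_{ik,jk}\Big)^2=\sum_k\mathbb E\Big(\sum_{i,j}S_{ik,jk}\xi_j\Big)^2\le U(\beta^\circ,S).$$
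Hence $\Sigma\le4U\le4\rho(p)V^2$.

For sharpness, take $K$ identical clusters of size $2d+4$, and let $K,d\to\infty$. Each cluster has two receivers. The first has constant outcome $1$ and one sender of each covariate type, with weights $1$ and $-1$. The second has constant outcome $-1$ and $d$ further senders of each type, with weights $d^{-3/4}$ and $-d^{-3/4}$.

Every $c_{jk}$ for these senders equals $c=(1-d^{1/4})/(1+d^{1/4})$, which tends to $-1$. Thus
$$\frac\Sigma K=\frac{2(1-c)^2+2(1+c)^2d^{-1/2}}{pq}\to\frac8{pq}.$$
Also $2\le V_k\le2+\{2d^{-1/2}/(pq)\}^{1/2}$, so $V^2/K\to4$. Hence $\Sigma/R^*(S)\to2/(pq)$.

When $p=1/2$, the same calculation holds with all weights positive and a single covariate group. ∎

## Appendix B. Other hypothetical assignments

*Proof of Theorem 3.* Suppress the cluster index and write $|z|=\sum_{j\le n}z_j$. The marginal $\mathbb P_\alpha(z_{-j})$ equals $1/\binom nm$ when $|z_{-j}|\in\{m-1,m\}$, and is zero otherwise. So $a_j$ vanishes unless $|z|\in\{m-1,m,m+1\}$. For these three sizes we have:

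| Number treated | $\binom nm a_j(z)$ | $\binom{n+2}{m+1}\beta^\dagger(z)$ |
|---|---|---|
| $m+1$ | $z_j$ | $1$ |
| $m$ | $2z_j-1$ | $2$ |
| $m-1$ | $z_j-1$ | $1$ |

Let $z_{n+1},z_{n+2}$ be the fictitious treatments. In all three cases,
$$\frac{a_j(z)}{\beta^\dagger(z)}=\kappa\Big(z_j-\frac{z_{n+1}+z_{n+2}}2\Big),\qquad\kappa=\frac{(n+2)(n+1)}{(m+1)(n+1-m)}.$$
Thus $G/\beta^\dagger$ is the $\ell_1$ norm of a sum $\sum_{j\le n+2}v_jz_j$ with $\sum_jv_j=0$. Lemma 2(b), with $\nu=n+2$ and $\ell=m+1$, gives the bound on $U$.

Since $\max_z\beta^\dagger(z)=2/\binom{n+2}{m+1}\to0$, we have $\delta\to0$ uniformly in $S$, as in Appendix A.3. Part (i) follows from Theorem 1.

For (ii), use the weights $(1,-1)$ on a pair of senders $(a,b)$. Then $G=\kappa|z_a-z_b|\beta^\dagger$ and $V_k=2$. Take $h_k=\mathbf 1\{G>0\}$, so that $A=2K$ and $M=1$. For any $z$ of one of the three sizes, the fraction of pairs with $z_a\ne z_b$ is $2pq+o(1)$. Some pair therefore has $H\le K\{2pq+o(1)\}$. Lemma 1 gives $R(\beta,S)\ge4K\{\rho(p)-o(1)\}$, while $R^*(S)\le4K$.

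For (iii), let $h_k$ equal $V_k$ on assignments of the three sizes and zero elsewhere. Then $A=V^2$ and $M=\lambda V$. Each Binomial$(n,1/2)$ probability is at most $n^{-1/2}$, so $H\le3V^2/\sqrt n$. Lemma 1 gives
$$\frac{\sqrt{R(\beta,S)}}V\ge\frac1{\sqrt3\,n^{-1/4}+\pi\lambda}-\frac1{\sqrt2}.$$
The claim follows because $R^*(S)\le V^2$. ∎

*Proof of Proposition 2.* For (i), fix a cluster and regard its weights as a matrix $S$. The vectors $a(z)=(a_j(z))_j$ span $\mathbb R^n$, because $\sum_za_j(z)z_l=\mathbf 1\{j=l\}$.

Choose a matrix $B$ maximizing $\det B$ on the compact set $\sum_z\|Ba(z)\|_2\le1$. Then $B$ is invertible and the constraint is active. Put $\beta(z)=\|Ba(z)\|_2$ and, where this is positive, $x(z)=Ba(z)/\beta(z)$.

The matrix $B$ also maximizes $\log\det B-n\log\sum_z\|Ba(z)\|_2$. Differentiating along $(I+\epsilon C)B$, for arbitrary $C$, gives $n\,\mathbb E_\beta(xx^\top)=I$. Thus
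$$x(z)=n\,\mathbb E_\beta\{\langle x(z),x(Z)\rangle\,x(Z)\}.$$
Since the $x(z)$ are unit vectors, the function $f=G/\beta=\|SB^{-1}x\|_1$ satisfies $f\le n\,\mathbb E_\beta f$. Hence $\mathbb E_\beta f^2\le nV_k^2$.

Use these designs independently across clusters. The final claim of (i) follows from Theorem 1, because $(1-2^{-1/2})^{-2}<12$.

For (ii), $a_j$ equals $1$ at the unit vector $e_j$, equals $-1$ at $0$, and vanishes elsewhere. Under the weights $(1,-1)$, $G$ is the indicator of $\{e_a,e_b\}$. So $V^2=4K$ and $\delta^2=1/2$.

Take $h_k=G$. Then $A=2K$, and averaging over pairs gives one with $H\le2K/n$. By Lemma 1,
$$\frac{\sqrt{R(\beta,S)}}V\ge\frac{\sqrt K}{\sqrt{2K/n}+\pi}-\frac1{\sqrt2}\longrightarrow\frac{\sqrt n-1}{\sqrt2}.\qquad∎$$

## Appendix C. Proof of Theorem 4

Put $\psi_i=\sum_jS_{ij}\xi_j$, which depends only on the treatments in $I_i$. Then
$$\tau_S=\sum_i\mathbb E_\alpha(\psi_iY_i),\qquad\hat\tau^\circ=\sum_i\psi_iY_i,\qquad\mathbb E_\alpha\psi_i^2=\frac{\|S_i\|_2^2}{pq}.$$

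*Upper bound.* The estimator is unbiased. Suppose its standard deviation $\sigma$ is positive. Let $F=(\hat\tau^\circ-\tau_S)/\sigma$, and let $F_i=\mathbb E(F\mid Z_j,\ j\in I_i)$. By the Cauchy–Schwarz inequality,
$$\sigma=\mathbb E(F\hat\tau^\circ)=\sum_i\mathbb E(F_i\psi_iY_i)\le\frac1{\sqrt{pq}}\sum_i\|S_i\|_2(\mathbb EF_i^2)^{1/2}.$$

Let $\hat F(B)$ be the coefficients of $F$ in the orthonormal basis $\prod_{j\in B}(Z_j-p)/\sqrt{pq}$. Then $\hat F(\emptyset)=0$, and $\mu'_j=\sum_{B:\min B=j}\hat F(B)^2$ defines a probability distribution. Moreover,
$$\mathbb EF_i^2=\sum_{\emptyset\ne B\subseteq I_i}\hat F(B)^2\le\mu'(I_i).$$
Therefore $\sigma\le\Lambda/\sqrt{pq}$.

*A preliminary inequality.* We claim that, for all $i,j$ and $y\in\{0,1\}$,
$$\mathbb E_\alpha\big(|\psi_i|\mathbf 1\{z_j=y\}\big)\ge b_p\|S_i\|_2.\tag{3}$$
Lemma 2(a) gives $\mathbb E_\alpha|\psi_i|\ge\sqrt2\|S_i\|_2$. When $p=1/2$, the symmetry $z\mapsto1-z$ shows that the left side of (3) is half of $\mathbb E_\alpha|\psi_i|$. This proves (3) in that case.

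For general $p$, condition on $z_j=y$ and write $\psi_i=w+\psi'$. Here $w$ is a constant with $|w|\ge|S_{ij}|$, and $\psi'=\sum_{l\ne j}S_{il}\xi_l$ has mean zero. Let $e=\mathbb E|w+\psi'|$. Then $e\ge|w|$, and hence $\mathbb E|\psi'|\le2e$. Lemma 2(a) gives $\sum_{l\ne j}S_{il}^2\le2e^2$. Thus $\|S_i\|_2^2\le3e^2$, and (3) follows on multiplying $e$ by $\mathbb P_\alpha(z_j=y)$.

*Lower bound.* Let $\mu$ be the maximizer in Definition 4. Put $u_j=\sqrt{\mu_j}$, $c_i=\sqrt{\mu(I_i)}$ and $t^2=\varepsilon^{-1/2}$. Draw independent $\theta\sim N(0,t^2)$ and $\eta_j\sim N(0,1)$. Define
$$\Gamma_i(z)=\sum_{j\in I_i}u_j\{\theta u_j+(2z_j-1)\eta_j\},\qquad Y_i(z)=\operatorname{sgn}\psi_i(z)\,\operatorname{sgn}\Gamma_i(z).$$
These outcomes satisfy Assumptions 2 and 3. Units with $c_i=0$ have $Y_i\equiv0$ and are omitted below. The estimand is
$$\tau_S=\sum_i\mathbb E_{z\sim\alpha}\{|\psi_i(z)|\operatorname{sgn}\Gamma_i(z)\}.$$

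Fix any design and any estimator with finite maximum risk. Condition on the realized assignment $z^\circ$, which is independent of the prior. The observed outcomes are functions of the variables $w_j=\theta u_j+(2z_j^\circ-1)\eta_j$. Consider
$$\zeta=\theta-t^2\sum_ju_j(2z_j^\circ-1)\eta_j.$$
It has mean zero and variance $t^2(1+t^2)$. It is uncorrelated with every $w_j$, and hence independent of the data. So $\mathbb E(\hat\tau\zeta)=0$, and the Cauchy–Schwarz inequality gives
$$\{\mathbb E(\hat\tau-\tau_S)^2\}^{1/2}\ge\frac{\mathbb E(\tau_S\zeta)}{t\sqrt{1+t^2}}.\tag{4}$$

For each $z$, direct calculation gives
$$\operatorname{cov}\{\zeta,\Gamma_i(z)\}=2t^2\sum_{j\in I_i}\mu_j\mathbf 1\{z_j\ne z_j^\circ\},$$
$$\operatorname{var}\Gamma_i(z)=c_i^2(1+t^2c_i^2)\le c_i^2(1+t^2\varepsilon).$$
Centered jointly Gaussian variables satisfy $\mathbb E(\zeta\operatorname{sgn}\Gamma)=\sqrt{2/\pi}\,\operatorname{cov}(\zeta,\Gamma)/\operatorname{sd}(\Gamma)$. Combining this with (3),
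$$\mathbb E(\tau_S\zeta)\ge\sqrt{\frac2\pi}\,\frac{2t^2}{\sqrt{1+t^2\varepsilon}}\sum_i\frac1{c_i}\sum_{j\in I_i}\mu_j\,b_p\|S_i\|_2=\sqrt{\frac2\pi}\,\frac{2t^2b_p\Lambda}{\sqrt{1+t^2\varepsilon}}.$$

Our choice of $t$ gives $(1+t^2)(1+t^2\varepsilon)=t^2(1+\sqrt\varepsilon)^2$. By (4), the conditional Bayes risk is at least
$$\frac{8b_p^2\Lambda^2}{\pi(1+\sqrt\varepsilon)^2}.$$
This holds for every $z^\circ$, and therefore for every design. ∎
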